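# The Threshold for Inferring Dynamic Networks from Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network is often released only through its time-aggregated adjacency matrix and its time-varying row and column sums. Chang et al. (2024) gave a statistical foundation for estimating such networks with iterative proportional fitting (IPF), but left open when these data identify the network itself. We answer this question for sparse Poisson networks with $T$ time steps. We compute the limiting entropy of the network given the data and obtain a sharp threshold in the traffic intensity. For uniform rates, the data determine all but a bounded number of entries below the threshold, and fit exponentially many networks above it. The transition is continuous for $T=2$ and discontinuous for every $T\ge3$. IPF applied to each time step always fails strictly before the threshold. For $T\ge3$, so does every local algorithm, including belief propagation.

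## 1. Introduction

Providers of mobility data rarely publish the matrix $X^{(t)}$ of trips made at each time $t$. Instead they publish its row sums $p^{(t)}$, its column sums $q^{(t)}$, and the aggregate $\bar X=\sum_{t=1}^T X^{(t)}$. An analyst wants to know whether the network $X=(X^{(t)})_t$ can be recovered from these data. A provider who aggregates for privacy wants to know that it cannot.

Chang et al. (2024) study the standard method, which runs IPF on $(\bar X,p^{(t)},q^{(t)})$ for each $t$. They show that it computes maximum likelihood estimates in a Poisson model, and they bound the error of the fitted scaling factors. These bounds concern the parameters of one estimator, with $\bar X$ held fixed. They leave three questions open. When do the data determine the realized network? How much uncertainty remains when they do not? Does IPF succeed whenever recovery is possible?

In this work we answer these questions for sparse networks. In the simplest case, the entries of $X$ are independent $\mathrm{Poisson}(c/n)$ variables on an $n\times n\times T$ array. We prove that there is a constant $c_T^*$, given by a variational formula, such that

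$$
\mathbb P(\text{the data determine }X)\longrightarrow
\begin{cases}\big((1-c^2)\,\mathrm e^{c^2}\big)^{\binom T2}, & c<c_T^*,\\ 0, & c>c_T^*.\end{cases}
$$

We have $c_2^*=1$, so for two time steps this probability falls continuously to zero. For every $T\ge3$ we have $c_T^*<1$, so it jumps.

We first compute the conditional entropy of the network, allowing rates that depend on time and on finitely many classes of nodes (Theorem 3.1). We then prove the uniqueness threshold and determine its order (Theorems 4.1–4.2). Finally, we show that IPF has the smaller threshold $1/\sqrt T$, and that for $T\ge 3$ no local algorithm reaches $c_T^*$ (Theorems 5.1–5.2). All proofs are in the appendix.

## 2. Related Work

**Iterative proportional fitting.** IPF converges to a Kullback–Leibler (KL) projection whenever its constraints are feasible (Csiszár, 1975). Chang et al. (2024) show that it returns $X^{(t)}$ exactly when $X^{(t)}$ is a diagonal scaling of $\bar X$. Their appendix also formulates a "joint" model, in which $\bar X$ is the realized sum of the time steps. That model is our starting point.

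**Network inference.** Our data are the two-way marginals of a three-way table. Reconstruction from such marginals is hard in the worst case (Irving & Jerrum, 1994; De Loera & Onn, 2004). Petra & Schnörr (2014) study average-case recovery in sparse tomography, and Bagrow & Lehmann (2021) study the recovery of temporal networks from node activity. Bresler et al. (2024) study threshold exponents for recovering a random hypergraph from its graph projection. We know of no earlier sharp uniqueness threshold for sparse three-way tables with a fixed number $T\ge3$ of layers.

**Inference on random factor graphs.** The cavity method predicts formulas of the kind in Theorem 3.1. It also predicts discontinuous transitions and algorithmic gaps for pooled counts (Zhang et al., 2013) and for planted hypergraph matchings (Adomaityte et al., 2022). See Villani & Yang (2026) for rigorous work on the latter model.

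Coja-Oghlan et al. (2018, 2020) prove such formulas under a convexity hypothesis, for strictly positive and symmetric constraints. A marginal constraint is neither strictly positive nor symmetric in their sense. We use their power-series argument for convexity and the pinning method of Montanari (2008). Pinning with hard constraints also appears in a recent preprint on random $k$-SAT (arXiv:2612.21251, §10). Our interpolation is adaptive in the spirit of Barbier & Macris (2019). Stability analysis by Bhattacharyya coefficients and potential functions comes from coding theory (Richardson & Urbanke, 2008; Kumar et al., 2014).

## 3. The Entropy of a Dynamic Network Given Its Marginals

**Network model.** Fix $T\ge2$. There are finitely many row classes and column classes, each containing $n$ nodes. A nonempty set of pairs $e=(a,b)$ of classes, called *types*, carries traffic. Each type has a rate $\lambda_e>0$ and a strictly positive probability vector $w_e$ on $[T]$. For $i$ in class $a$ and $j$ in class $b$, independently,

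$$X^{(t)}_{ij}\sim\mathrm{Poisson}\big(c\,\lambda_e w_e(t)/n\big).$$

All other entries are zero. The joint model of Chang et al. corresponds to $\lambda_ew_e(t)=\mu_{ab}\,\mathrm e^{u_{at}-v_{bt}}$. The *uniform model* has one class on each side, $\lambda=T$, and $w$ uniform, so every entry has mean $c/n$. All limits are taken as $n\to\infty$.

**Dynamic network inference problem.** View $\bar X$ as a bipartite multigraph $G$ whose edges are labeled *trips*. Given $G$, the times $\sigma_k$ of the trips are independent, with law $w_e$ for a trip of type $e$. The *profile* of a node is the vector counting its trips at each time. The data are $\mathcal D=(G,p,q)$, where $p$ and $q$ list the row and column profiles. An estimator has error

$$\mathrm{err}(\hat X)=n^{-1}\,\mathbb E\|\hat X-X\|_1.$$

The expected number of trips that share a cell $(i,j)$ with another trip is $O(1)$. Hence $H(X\mid\mathcal D)=H(\sigma\mid\mathcal D)+O(1)$. For the same reason, estimating $X$ in $\ell_1$ is equivalent to estimating $\sigma$ in Hamming distance, up to a factor of two and an additive $O(1)$.

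**Signals and messages.** Let $\Delta$ be the simplex of laws on $[T]$, with vertices $\mathbf 1_t$. A *signal* $\alpha=(\alpha_e)$ assigns to each type a probability measure on $\Delta$ with mean $w_e$. To give this signal to a trip with time $t$, reveal a sample $x$ from $(x_t/w_e(t))\,\alpha_e(dx)$. Then $x$ has law $\alpha_e$, and $x$ is the posterior law of the time. Signals form a convex, weakly compact set $\mathcal M$. We write $w$ for the uninformative signal $(\delta_{w_e})$.

For a finite collection $\Pi$ of points of $\Delta$, draw one time from each point independently. Let $P_\Pi$ be the law of the resulting profile and $\mathsf H(\Pi)$ its entropy. For a class $a$, let $\Pi_a^\alpha$ be a Poisson process with intensity $c\sum_{e\ni a}\lambda_e\alpha_e$.

Now add one more trip of type $e=(a,b)$ to $\Pi=\Pi_a^\alpha$, and reveal the total profile $z$. The posterior law of the new trip's time is the *message*

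$$y_t\ \propto\ w_e(t)\,P_\Pi(z-\mathbf 1_t).\tag{1}$$

The laws of these messages form a signal $\Gamma_{\rm row}\alpha$. Define $\Gamma_{\rm col}$ in the same way using class $b$. *Belief propagation* (BP) applies (1) repeatedly on $G$, starting from the priors. Each node uses the messages that its other trips received from their opposite endpoints.

**The formula.** With $\Lambda(z)=z\log z$, define

$$R_{\rm row}(\alpha)=\sum_{\text{row classes }a}\mathbb E\,\mathsf H(\Pi_a^\alpha),\qquad R_{\rm col}(\beta)=\sum_{\text{column classes }b}\mathbb E\,\mathsf H(\Pi_b^\beta),$$

$$J(\alpha,\beta)=c\sum_e\lambda_e\iint\Lambda\Big(\sum_t\frac{x_ty_t}{w_e(t)}\Big)\,\alpha_e(dx)\,\beta_e(dy).$$

The double integral is the mutual information between two conditionally independent signals given to one trip. Set

$$S(\alpha,\beta)=c\sum_e\lambda_eH(w_e)-R_{\rm row}(\alpha)-R_{\rm col}(\beta)-J(\alpha,\beta),$$

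$$U(\beta)=\min_{\alpha\in\mathcal M}S(\alpha,\beta),\qquad h(c)=\max_{\beta\in\mathcal M}U(\beta).$$

**Theorem 3.1.** *For every $c>0$, we have $n^{-1}H(X\mid\mathcal D)\to h(c)$. The function $h$ is continuous, convex and nondecreasing, and $c^*=\sup\{c:h(c)=0\}$ lies in $(0,\infty)$.*

1. *If $c<c^*$, some estimator has error tending to zero.*
2. *If $c>c^*$, the smallest achievable error is bounded away from zero.*
3. *Wherever $h$ is differentiable, the optimal log-loss for the individual times satisfies $n^{-1}\mathbb E\sum_kH(\sigma_k\mid\mathcal D)\to c\,h'(c)$.*

We prove the theorem in Appendices A and B.

**Implications of the result.** Temporal patterns enter the formula through the vectors $w_e$, which may include time-varying interactions between origins and destinations. In the joint model of Chang et al., the prior probability of $\sigma$ given $G$ depends only on $\mathcal D$. The posterior is then uniform on the assignments consistent with the data, so the optimal estimator needs no knowledge of the parameters.

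## 4. The Uniqueness Threshold

We now work in the uniform model and write $c_T^*$ for its threshold. Let $\mathcal X$ be the set of nonnegative integer arrays with the same aggregate and marginals as $X$.

### 4.1. The number of consistent networks

**Theorem 4.1.** *We have $c_T^*\le1$.*

1. *If $c<c_T^*$, then all arrays in $\mathcal X$ agree outside $O_{\mathbb P}(1)$ entries. Moreover, $\log_2|\mathcal X|$ converges in law to a Poisson variable with mean $\binom T2\big(-\log(1-c^2)-c^2\big)$.*
2. *If $c>c_T^*$, then $n^{-1}\log|\mathcal X|\to h(c)>0$ in probability.*

This gives the limit stated in the introduction. Below the threshold, the only ambiguity comes from short *alternating cycles*: cycles whose trips alternate between two times, which can be exchanged without changing the data.

### 4.2. The order of the transition

**Theorem 4.2.**

1. *We have $c_2^*=1$, and the asymptotic optimal error for $T=2$ tends to zero as $c\downarrow1$.*
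2. *For every $T\ge3$, we have $c_T^*<1$. There is $\eta_T>0$ such that, for all $c>c_T^*$, every estimator has $\liminf\mathrm{err}\ge\eta_T$.*

Alternating cycles become long only at $c=1$. With three time steps, a node can also rotate three of its trips without changing its profile. These rotations make ambiguity appear earlier, and on a positive fraction of the trips at once. We prove both theorems in Appendix C.

## 5. The Limits of IPF and Local Algorithms

By *decoupled IPF* we mean the method of Chang et al., run to convergence separately for each $t$.

**Theorem 5.1.** *In the uniform model:*

1. *The error of decoupled IPF tends to zero if $Tc^2<1$, and is bounded away from zero if $Tc^2>1$.*
2. *If $(T-1)c^2<\max\{1,\,2(1-c)\}$, then BP attains arbitrarily small asymptotic error with a number of rounds independent of $n$.*
3. *We have $c_T^*\ge1/\sqrt{T-1}$, and $2-o(1)\le T(c_T^*)^2\le\mathrm e^2+o(1)$ as $T\to\infty$.*

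Call an estimator *local* if, for some fixed radius, its output on each cell of $G$ depends only on the neighborhood of that radius and the profiles in it. Any fixed number of BP rounds is local. So is any fixed number of IPF iterations, including the *joint* version of IPF that also rescales to match $\bar X$.

**Theorem 5.2.** *For every $T\ge3$ there are $c_0<c_T^*$ and $\eta>0$ such that, for $c\in(c_0,c_T^*)$, every local estimator has $\liminf\mathrm{err}\ge\eta$. The constant $\eta$ does not depend on the radius.*

In this interval the data determine all but boundedly many trips, yet every local method misplaces a positive fraction of them. We prove both theorems in Appendix D.

## 6. Conclusion

We have located the traffic level at which marginals stop determining a sparse dynamic network, and shown that the transition changes character at three time steps. The results also bear on privacy. For $1/\sqrt T<c<c_T^*$, decoupled IPF gives an inexact picture of a network that the data almost completely determine. Its failure to reconstruct a network is therefore not evidence that a release is safe.

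Several questions remain. We have no closed form for $c_T^*$ when $T\ge3$. Theorem 5.2 does not cover joint IPF run to convergence, or general polynomial-time algorithms. Our networks are also locally tree-like, whereas real mobility networks contain many short cycles.

## Appendix A. Concavity from Alexandrov's Inequality

For a Poisson process with finite intensity $\nu$,

$$\mathbb EF(\Pi)=\mathrm e^{-|\nu|}\sum_{d\ge0}\frac1{d!}\int F\,d\nu^{\otimes d}.$$

On collections of $d$ points, $\mathsf H$ is continuous and at most $d\log T$. The series therefore shows that $S$, $U$ and $h$ are jointly continuous in $c$ and the signals. It also justifies the differentiations below.

We use Alexandrov's inequality for permanents (see van Lint, 1981). If $v,z_1,\dots,z_{d-2}\in\mathbb R^d$ are nonnegative and $u\in\mathbb R^d$ is arbitrary, then

$$\operatorname{per}(u,v,z_1,\dots,z_{d-2})^2\ge\operatorname{per}(u,u,z_1,\dots,z_{d-2})\operatorname{per}(v,v,z_1,\dots,z_{d-2}).$$

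In the uniform model, define

$$A_{st}(\alpha)=T\int\sqrt{x_sx_t}\,\alpha(dx),\qquad A(\alpha)=\max_{s\ne t}A_{st}(\alpha).$$

Thus $A_{st}$ is the Bhattacharyya coefficient between the laws of the signal given times $s$ and $t$.

**Lemma A.1.** *The function $R_{\rm row}$ is concave on $\mathcal M$, and its derivative at $\alpha$ in the direction $\delta=\alpha'-\alpha$ is $-J(\delta,\Gamma_{\rm row}\alpha)$. The corresponding statements hold for columns. Consequently,*

$$U(\Gamma_{\rm row}\alpha)=S(\alpha,\Gamma_{\rm row}\alpha).\tag{2}$$

*In the uniform model, if $R_{\rm row}$ is affine between $\alpha$ and $\alpha'$, then $A(\alpha)=A(\alpha')$.*

*Proof.* Each $\delta_e$ integrates linear functions to zero.

*First derivative.* It equals $c\sum_{e=(a,b)}\lambda_e\int\mathbb E\,\mathsf H(\Pi_a^\alpha+x)\,\delta_e(dx)$, where $+x$ means adding a point. Put $L_z(t)=P_\Pi(z-\mathbf 1_t)$ with $\Pi=\Pi_a^\alpha$. The message (1) equals $w_e(t)L_z(t)/\langle w_e,L_z\rangle$ with probability $\langle w_e,L_z\rangle$. Hence

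$$\int\Lambda\Big(\sum_t\frac{x_ty_t}{w_e(t)}\Big)(\Gamma_{\rm row}\alpha)_e(dy)=-\mathbb E\,\mathsf H(\Pi+x)-\mathbb E\sum_z\langle x,L_z\rangle\log\langle w_e,L_z\rangle .$$

The last term is finite and linear in $x$, so integration against $\delta_e$ gives the stated derivative.

*Second derivative.* It equals $\sum_a\iint\mathbb E\,\mathsf H(\Pi_a+x+y)\,\nu_a(dx)\nu_a(dy)$, where $\nu_a=c\sum_{e\ni a}\lambda_e\delta_e$. Fix $\Pi$ and a profile $z$, and let $B(x,y)=P_{\Pi+x+y}(z)$. It suffices to prove that $\iint\Lambda(B)\,d\nu_a\,d\nu_a\ge0$.

The function $B$ is a symmetric bilinear form with nonnegative coefficients. Up to the factor $\prod_tz_t!$, it is the permanent of the matrix whose rows are $x$, $y$ and the points of $\Pi$, with coordinate $t$ repeated $z_t$ times.

Assume $B\ne0$. Let $\mathbf 1$ be the all-ones vector and put $\ell(x)=B(x,\mathbf 1)/\sqrt{B(\mathbf 1,\mathbf 1)}$. By Alexandrov's inequality, $Q(x,y)=\ell(x)\ell(y)-B(x,y)$ is positive semidefinite. On $\Delta$, define $\kappa(x,y)=Q(x,y)/(\ell(x)\ell(y))$. Where the denominator vanishes we have $B=Q=0$, and we set $\kappa=0$.

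The kernel $\kappa$ is positive semidefinite and $\kappa(x,x)\le1$, so $|\kappa|\le1$. Expanding $\Lambda(1-\kappa)$ gives

$$\Lambda(B)=B\log\ell(x)+B\log\ell(y)-Q+\sum_{r\ge2}\frac{\ell(x)\ell(y)\,\kappa^r}{r(r-1)}.$$

The first three terms are bounded and linear in at least one variable, so they integrate to zero. Each remaining term is a positive semidefinite kernel by the Schur product theorem. This proves concavity. The convex function $S(\cdot,\Gamma_{\rm row}\alpha)$ has zero derivative at $\alpha$, which gives (2).

*Equality case.* Take $\Pi=\emptyset$, which has positive probability, and $z=\mathbf 1_s+\mathbf 1_t$. Then $\ell(x)=(x_s+x_t)/\sqrt2$ and $\kappa(x,y)=m(x)m(y)$, where $m(x)=(x_s-x_t)/(x_s+x_t)$. If the second derivative vanishes, then $\int\ell\,m^r\,d\delta=0$ for every $r\ge2$. This also holds for $r=0,1$, by linearity. Since $\sqrt{x_sx_t}=\ell\sqrt{(1-m^2)/2}$, polynomial approximation gives $A_{st}(\alpha)=A_{st}(\alpha')$. ∎

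## Appendix B. Proof of Theorem 3.1

Define

$$f=R_{\rm row}(w)-R_{\rm row},\qquad g=R_{\rm col}(w)-R_{\rm col},\qquad f^*(\beta)=\max_\alpha\,[J(\alpha,\beta)-f(\alpha)].$$

The function $f^*$ is convex and continuous. Conditioning reduces entropy, so $f\ge0$ and $f^*(w)=0$. Equation (2) gives

$$f(\alpha)=\max_\beta\,[J(\alpha,\beta)-f^*(\beta)].\tag{3}$$

Also,

$$H(\sigma\mid\mathcal D)=n\Big[c\sum_e\lambda_eH(w_e)-R_{\rm row}(w)-R_{\rm col}(w)\Big]+I(p;q\mid G).$$

The entropy formula is therefore equivalent to

$$n^{-1}I(p;q\mid G)\to\max_\beta\,[g(\beta)-f^*(\beta)].\tag{4}$$

We prove (4) by exchanging row profiles for signals, one block of rows at a time.

### B.1. Interpolating models

Let *unit* $i$ consist of the $i$th row of every class, together with its trips. The $n$ units are independent and identically distributed. Form $L=\lfloor n/K\rfloor$ blocks of $K=\lfloor n^{2/3}\rfloor$ units.

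Fix a finite set $\mathcal S$ of finitely supported signals. A block is either hidden or has a *status* $o\in\mathcal S\cup\{\mathsf p\}$. Status $\mathsf p$ reveals its row profiles. Status $\beta$ gives the signal $\beta$ independently to each of its trips. Units outside the blocks stay hidden.

A *state* $m=(m_o)$ counts the blocks of each status. We write $|m|=\sum_o m_o$, and $m\pm o$ for adding or removing one block of status $o$. Let $W_m$ consist of $q$ and all block observations, and put

$$\Phi(m)=I(q;\text{block observations}\mid G)=O(n).$$

If $O$ is a status-$o$ observation of a hidden block, then independence of the blocks gives

$$\Phi(m+o)-\Phi(m)=I(O;W_m\mid G).$$

**Lemma B.1.** *If $W$ is $W_m$, $O$ or $(p,q)$, then $\operatorname{Var}\log P(W\mid G)=O(n)$, uniformly in $m$.*

*Proof.* Encode $W$ as a sum $\sum_iW^i$ of integer vectors. Here $W^i$ records the observation of unit $i$ in its own coordinate, together with its contribution to $q$ when $q$ is observed. Given $G$, the summands are independent. Thus

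$$\log P(W\mid G)-\log P(W-W^i\mid G)=\log P(W^i\mid G)-\log P(W^i\mid G,W).$$

The term $\log P(W-W^i\mid G)$ does not depend on unit $i$.

Given $G$, the vector $W^i$ takes at most $C^{d_i}$ values, where $d_i$ is the number of trips in the unit. Any variable $\xi$ with at most $N$ values satisfies $\mathbb P(-\log P(\xi)>\log N+u)\le\mathrm e^{-u}$. Both terms on the right therefore have bounded second moments, and the Efron–Stein inequality applies. ∎

Set $\phi_{\mathsf p}=f$ and $\phi_\beta=J(\cdot,\beta)$.

**Lemma B.2.** *There is $\varepsilon_n\to0$ such that, for each state with $|m|<L$, some random $\alpha\in\mathcal M$ satisfies the following for all statuses $o$.*

1. *If $m_o\ge1$, then $\Phi(m)-\Phi(m-o)\le K(\mathbb E\phi_o(\alpha)+\varepsilon_n)$.*
2. *$\Phi(m+o)-\Phi(m)\ge K(\mathbb E\phi_o(\alpha)-\varepsilon_n)$.*
3. *If $o\in\mathcal S$, then $\mathbb E\big[\phi_o(\alpha)-K^{-1}(\Phi(m+o)-\Phi(m))\big]_+\le\varepsilon_n$.*

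*Proof.* All estimates below are uniform in $m$.

*Pinning.* Fix a hidden block and let $V$ be its set of trips. Draw $k_1,k_2,\dots$ independently and uniformly from $V$. Draw $\theta$ uniformly from $\{0,\dots,M-1\}$, where $M=\lceil n^{1/3}\rceil$. Let $\mathcal F$ consist of $G$, $W_m$, $\theta$, and the trips $k_1,\dots,k_\theta$ with their times. If $V$ is empty, pin nothing.

Let $a_r$ be the conditional entropy of $\sigma_{k_{r+1}}$ given $G$, $W_m$, the trips $k_1,\dots,k_{r+1}$, and the times of the first $r$ of them. This sequence is nonincreasing and lies in $[0,\log T]$. Consider the joint posterior of the times of $k_{\theta+1},\dots,k_{\theta+d}$. By the chain rule, its expected KL divergence from the product of its marginals is

$$\mathbb E\sum_{l<d}(a_\theta-a_{\theta+l})\le d^2\log T/M.\tag{5}$$

*The signal $\alpha$.* Let $x^k$ be the law of $\sigma_k$ given $\mathcal F$, and put

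$$\hat\alpha_e=\frac1{c\lambda_eK}\sum_{k\in V\text{ of type }e}\delta_{x^k}.$$

The vector $\int x\,d\hat\alpha_e$ is a conditional expectation of normalized Poisson counts. It is therefore within $O(K^{-1/2})$ of $w_e$ in $L^2$. Scale $\hat\alpha_e$ down just enough that this vector is coordinatewise at most $w_e$, and put the missing mass on the vertices of $\Delta$. This gives $\alpha\in\mathcal M$ with $\mathbb E\|\alpha-\hat\alpha\|_{\rm TV}=O(K^{-1/2})$.

*One unit.* Let $O_i$ be the status-$o$ observation of a unit $i$ in the hidden block. We claim that

$$I(O_i;\mathcal F\mid G)=\mathbb E\phi_o(\alpha)+o(1).\tag{6}$$

The assignment of $V$ to the units of the block is uniform. It is independent of the times and of everything else in $\mathcal F$. Thus unit $i$ receives each trip of $V$ independently with probability $1/K$. This has two consequences:

- By (5) and Pinsker's inequality, the posterior of its times is within $o(1)$ of a product law in expected total variation. Sampling $d$ trips with replacement costs at most $d^2/|V|$.
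- By Poisson approximation, its points $x^k$ of each type $e$ are, in the same sense, within $o(1)$ of independent Poisson processes with intensities $c\lambda_e\alpha_e$.

Entropy is uniformly continuous on each finite alphabet. The entropies involved are $O(d_i)$, and $d_i$ has a fixed Poisson law, so we may truncate $d_i$. For $o=\mathsf p$ we obtain $H(O_i\mid\mathcal F)=\mathbb ER_{\rm row}(\alpha)+o(1)$, which is (6).

For $o=\beta$, let $y^k$ be the signal given to trip $k$. Directly from the definitions,

$$\sum_{k\in V}D_{\rm KL}\big(P(y^k\mid\mathcal F)\,\|\,P(y^k\mid G)\big)=K\,J(\hat\alpha,\beta).\tag{7}$$

Together with the approximate product structure, this proves (6).

*Part 1.* By the chain rule, $\Phi(m)-\Phi(m-o)$ is a sum of $K$ terms $I(O_j;W_{m-o},O_{<j}\mid G)$ over the units of one observed block. By symmetry, in each term we may replace $O_j$ by the observation $O_i$ of a hidden unit. Each term is then at most (6).

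*Part 2.* The pinned times have entropy at most $M\log T$, and the $O_i$ are independent given $G$. Hence

$$I(O;W_m\mid G)\ge\sum_iI(O_i;\mathcal F\mid G)-M\log T,$$

and (6) applies.

*Part 3.* Let $\iota=\log P(O\mid G,W_m)-\log P(O\mid G)$. Its mean is $\Phi(m+\beta)-\Phi(m)$, and its variance is $O(n)$ by Lemma B.1.

Let $\mathrm e^{-\zeta}$ be the conditional probability of the pinned times given the rest of $\mathcal F$. Then $\zeta\ge0$, $\mathbb E\zeta\le M\log T$, and $P(O\mid\mathcal F)\le\mathrm e^\zeta P(O\mid G,W_m)$. Since $P(O\mid G)$ is a product law, (7) gives

$$K\,J(\hat\alpha,\beta)\le D_{\rm KL}\big(P(O\mid\mathcal F)\,\|\,P(O\mid G)\big)\le\mathbb E[\iota\mid\mathcal F]+\zeta.$$

The claim follows because $\sqrt n+M=o(K)$. ∎

### B.2. A random interpolation path

Put $\Psi(m)=\Phi(m)-K\sum_{\beta\in\mathcal S}m_\beta f^*(\beta)$. If $m$ uses only status $\mathsf p$, then

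$$I(p;q\mid G)-O(n-K|m|)\le\Psi(m)\le I(p;q\mid G).\tag{8}$$

If $m_{\mathsf p}=0$, the column profiles are independent given $G$ and the signals. Then $\Phi(m)=ng(\bar\beta)$, where $\bar\beta=\frac Kn\sum_\beta m_\beta\beta+(1-\frac Kn|m|)w$. Convexity of $f^*$ gives

$$\Psi(m)\le n\max(g-f^*).\tag{9}$$

Fix $\varepsilon>0$ and a status $o$. Suppose that every state with $m_o\ge1$ and $|m|<L$ has a status $o'\ne o$ such that

$$\Psi(m)-\Psi(m-o)\le\Psi(m+o')-\Psi(m)+K\varepsilon.\tag{10}$$

Start from the state $m^0$ consisting of $L-\lceil L^{2/3}\rceil$ blocks of status $o$. Move to $m-o$ or $m+o'$ with equal probability, and stop when $m_o=0$ or $|m|=L$.

There are at most $2L$ steps, and each has expected increment of $\Psi$ at least $-K\varepsilon/2$. Thus

$$\Psi(m^0)\le\mathbb E\Psi(m^{\rm end})+n\varepsilon.\tag{11}$$

The total $|m|$ is a stopped simple random walk. By Kolmogorov's inequality, it reaches $L$ with probability at most $2L^{-1/3}$. So $m_o^{\rm end}=0$ with probability $1-o(1)$.

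*Lower bound in (4).* Take $\mathcal S=\{\beta\}$, $o=\beta$ and $o'=\mathsf p$. Since $f\ge J(\cdot,\beta)-f^*(\beta)$, parts 1 and 2 of Lemma B.2 give (10) for large $n$. We have $\Psi(m^0)=n(g(\beta)-f^*(\beta))+o(n)$. Now (8) and (11) give

$$\liminf n^{-1}I(p;q\mid G)\ge g(\beta)-f^*(\beta)-\varepsilon.$$

Finitely supported signals are dense in $\mathcal M$, as one sees by taking barycenters on a fine partition of $\Delta$. The lower bound follows.

*Upper bound in (4).* By (3), compactness and density, we can choose $\mathcal S$ so that

$$f\le\max_{\beta\in\mathcal S}[J(\cdot,\beta)-f^*(\beta)]+\varepsilon/2.$$

Parts 1 and 3 of Lemma B.2 give

$$\Psi(m)-\Psi(m-\mathsf p)\le\max_{\beta\in\mathcal S}[\Psi(m+\beta)-\Psi(m)]+K\big(\varepsilon/2+(|\mathcal S|+1)\varepsilon_n\big).$$

This is (10) with $o=\mathsf p$, for large $n$. Equations (8), (9) and (11) complete the proof of (4).

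### B.3. From entropy to recovery

Let $H_n(c)=H(\sigma\mid\mathcal D)$. As a function of the realized trips, $-\log P(\sigma\mid\mathcal D)$ does not depend on $c$. Adding a trip $k$ increases it by $-\log P(\sigma_k\mid\mathcal D^+)$, where $\mathcal D^+$ denotes the new data. Differentiating the Poisson expectation and applying the Mecke formula gives

$$H_n'(c)=n\sum_e\lambda_eH(\sigma_{k_e}\mid\mathcal D^+)=c^{-1}\,\mathbb E\sum_kH(\sigma_k\mid\mathcal D).$$

Here $k_e$ is an added trip of type $e$ in a uniformly chosen cell.

The entropy $H(\sigma_{k_e}\mid\mathcal D^+)$ is nondecreasing in $c$. Indeed, revealing the trips due to the extra intensity, together with their times, reduces the problem to the one with smaller $c$. The same argument applies to the optimal probability of error for $\sigma_{k_e}$. Thus $H_n$ is convex and nondecreasing, and so is $h$. Convergence of derivatives of convex functions gives part 3.

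Part 1 follows from part 3 and the inequality $1-\max_tx_t\le H(x)$. Part 2 follows from $H_n\le\mathbb E\sum_kH(\sigma_k\mid\mathcal D)$ and the bound $H(x)\le\varepsilon+C_\varepsilon(1-\max_tx_t)$, valid for every $\varepsilon>0$.

Finally, for small $c$ all but $o(n)$ trips lie in tree components, where removing leaves determines every time. So $c^*>0$. For large $c$, the entropy $H(\sigma\mid G)$ is of order $cn$, while $H(p,q\mid G)=O(n\log c)$. So $c^*<\infty$. ∎

## Appendix C. Proofs for Section 4

From now on the model is uniform. Then $S$ is symmetric, and we write $R$ and $\Gamma$ without subscripts.

### C.1. Expansion near perfect information

**Lemma C.1.** *We have $h(c)>0$ for all $c>1$. If $T\ge3$, then also $h(1)>0$.*

*Proof.* For small $\eta$, define a signal $\alpha_\eta$ as follows. Given time $s$, it outputs $(\mathbf 1_s+\mathbf 1_t)/2$ with probability $\eta$ for each $t\ne s$, and otherwise outputs $\mathbf 1_s$. Represent a trip with such an ambiguous output by an arc $s\to t$. At a node, the multiplicities of the arcs are independent $\mathrm{Poisson}(c\eta)$ variables.

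With probability $1-O(\eta^2)$ there is at most one arc. In that case, the message to an added trip with time $s$ is $(\mathbf 1_s+\mathbf 1_t)/2$ if the arc is $t\to s$, and is $\mathbf 1_s$ otherwise. Thus

$$\|\Gamma\alpha_\eta-\alpha_{c\eta}\|_{\rm TV}=O(\eta^2).\tag{12}$$

Let $\psi(\eta)=cT\int H\,d\alpha_\eta-R(\alpha_\eta)$. This is the entropy of the times at a node, given their signals and the profile. It equals the expected logarithm of the number of sets of arcs with equal in-degree and out-degree at every time.

Expand this logarithm by inclusion–exclusion over sets of arcs. Among sets of size at most three, only the following contribute.

| Set of arcs | Contribution | Expected number |
|---|---|---|
| Two opposite arcs | $\log2$ | $T(T-1)(c\eta)^2/2$ |
| Two parallel arcs and one opposite arc | $\log3-2\log2$ | $T(T-1)(c\eta)^3/2$ |
| A directed triangle | $\log2$ | $T(T-1)(T-2)(c\eta)^3/3$ |

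Therefore

$$\psi(\eta)=T(T-1)\Big[\frac{\log2}2(c\eta)^2+\gamma_T(c\eta)^3\Big]+O(\eta^4),\qquad\gamma_T=\frac{T-2}3\log2-\frac12\log\frac43.$$

For $T\ge3$ we have $\gamma_T>0$, because $2^2>(4/3)^3$.

Two conditionally independent signals $x,y$ of one time $\sigma_0$ satisfy

$$H(\sigma_0)-I(x;y)=H(\sigma_0\mid x)+H(\sigma_0\mid y)-H(\sigma_0\mid x,y).$$

It follows that $S(\alpha_\eta,\alpha_{\eta'})=\psi(\eta)+\psi(\eta')-cT(T-1)\eta\eta'\log2$. By (2) and convexity in the second argument,

$$h(c)\ge S(\alpha_\eta,\Gamma\alpha_\eta)\ge S(\alpha_\eta,\alpha_{c\eta})+J(\Gamma\alpha_{c\eta}-\alpha_\eta,\ \Gamma\alpha_\eta-\alpha_{c\eta}).$$

The kernel of $J$ is bounded, so by (12) the last term is $O(|c^2-1|\eta^3+\eta^4)$. Hence

$$h(c)\ge\binom T2c^2(c^2-1)\eta^2\log2+T(T-1)\gamma_T(c^3+c^6)\eta^3-O(|c^2-1|\eta^3+\eta^4).$$

Taking $\eta$ small proves both claims. ∎

Thus $c_T^*\le1$. By continuity of $h$, we also have $c_T^*<1$ for $T\ge3$.

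### C.2. Assignments near the truth

Call an assignment $\tau$ of times to trips *consistent* if it has the same profiles as $\sigma$.

**Lemma C.2.** *For each $c_1<1$ there is $\rho>0$ such that the following holds for $c\le c_1$ with probability $1-o(1)$. Every consistent $\tau$ within Hamming distance $\rho n$ of $\sigma$ is obtained by exchanging times on disjoint alternating cycles.*

*Proof.* Consider a connected component $F$ of the trips on which $\tau\ne\sigma$. Label each of its trips by the arc $\sigma_k\to\tau_k$. Consistency forbids vertices of degree one, and forces opposite arcs at every vertex of degree two. Let $r=|E(F)|-|V(F)|$. If $r=0$, then $F$ is an alternating cycle.

If $r\ge1$, then $F$ consists of $v\le2r$ vertices of degree at least three, joined by $u=v+r$ paths. The labels on each path are determined by its first arc.

We count these structures with the vertices and paths ordered, which counts each at least $v!\,u!$ times. There are $2^v$ choices of sides for the vertices and at most $(v^2T^2)^u$ choices of endpoints and first arcs. Given the path lengths, the expected number of copies is at most $c^{|E(F)|}n^{-r}$. Summing over the lengths bounds the expected number of structures by

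$$\sum_{v=1}^{2r}\frac{2^v(v^2T^2)^{u}}{v!\,u!\,(1-c_1)^u}\,n^{-r}\le\Big(\frac{Cr}n\Big)^r,$$

where $C$ depends only on $T$ and $c_1$. Here we used $v^{2u}/(v!\,u!)\le\mathrm e^{u+v}v^r$. With $\rho=1/(2C)$, the sum over $1\le r\le\rho n$ tends to zero. ∎

For each pair of times, the expected number of alternating cycles of length $2l$ is at most $c^{2l}/l$, and converges to this value. For $c<1$, their total length therefore has bounded expectation.

The usual factorial moment calculation shows that the counts of bounded length converge to independent Poisson variables. These cycles are vertex-disjoint with high probability, since two intersecting cycles form a graph with more edges than vertices.

Let $N$ count the consistent assignments within distance $\rho n$ of $\sigma$, and let $Z$ count all consistent assignments. We have shown that $N=O_{\mathbb P}(1)$ for $c\le c_1$.

### C.3. Proof of Theorem 4.1

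Let $c<c_T^*$, and take $c_1=c<1$. The posterior is uniform on the $Z$ consistent assignments. By Theorem 3.1, a posterior sample is at expected distance $o(n)$ from $\sigma$. Thus $\mathbb E[1-N/Z]\to0$. If $Z>N$, then $1-N/Z\ge1/(N+1)$. Since $N$ is tight, $Z=N$ with high probability.

Every consistent assignment therefore comes from alternating cycles. Cycles of length two leave the array unchanged, while distinct sets of longer cycles give distinct arrays. So with high probability $\log_2|\mathcal X|$ is the number of alternating cycles of length at least four. Its limiting mean is $\binom T2\sum_{l\ge2}c^{2l}/l$, which proves part 1.

For any $c$, we have $\log Z=\log P(p,q\mid G)+|E(G)|\log T$ and $\mathbb E\log Z=H(\sigma\mid\mathcal D)$. Lemma B.1 and Theorem 3.1 give $n^{-1}\log Z\to h(c)$ in probability. Finally,

$$0\le\log Z-\log|\mathcal X|\le\sum_{ij}\log(\bar X_{ij}!),$$

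and the right side has bounded expectation. This proves part 2. ∎

### C.4. Proof of Theorem 4.2

Let $T\ge3$, and fix $c_1\in(c_T^*,1)$ with $\rho$ as in Lemma C.2. For $c\in(c_T^*,c_1]$, the count $Z$ is exponentially large and $N$ is tight, so $\mathbb E[N/Z]\to0$.

Suppose an estimator is within $\rho n/2$ of $\sigma$ with probability $\delta$. By Jensen's inequality, two independent posterior samples are within $\rho n$ of each other with probability at least $\delta^2$. Thus $\delta^2\le\mathbb E[N/Z]\to0$, and every estimator has $\liminf\mathrm{err}\ge\rho/2$. The monotonicity in Appendix B.3 extends this bound to $c>c_1$.

For $T=2$, Lemma C.1 gives $c_2^*\le1$. The remaining claims follow from the analysis of BP in Appendix D.1. ∎

## Appendix D. Proofs for Section 5

The neighborhood of a random trip converges to two independent $\mathrm{Poisson}(cT)$ branching trees joined by that trip. On a tree, (1) computes exact posteriors. So if the trips at the boundary receive a signal $\beta$, the messages after $r$ rounds have law $\Gamma^r\beta$.

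### D.1. Belief propagation and bounds on the threshold

Consider a message with law $\Gamma^rw$. Let $\zeta_r$ be the probability that it is *ambiguous*, meaning that it is not a vertex of $\Delta$. Let $\pi_r$ be the probability that it gives positive weight to a specified wrong time. By symmetry, these probabilities do not depend on the times involved.

Suppose the receiving trip has time $s$ and its message allows $t\ne s$. Then the other trips at the node can be reassigned to gain one count at $s$ and lose one at $t$. So some trip with time $t$ is ambiguous, and some trip with a time other than $s$ allows $s$. This gives

$$\pi_{r+1}\le c\zeta_r,\qquad\zeta_{r+1}\le1-\mathrm e^{-(T-1)c\pi_r}.\tag{13}$$

Hence $\zeta_{r+2}\le(T-1)c^2\zeta_r$, and BP succeeds when $(T-1)c^2<1$.

Now separate the case in which a trip with time $t$ itself allows $s$. In the other case, the two required trips have different times and occur independently. Thus

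$$\pi_{r+1}\le c\pi_r+c\zeta_r\big(1-\mathrm e^{-(T-1)c\pi_r}\big).$$

Put $\pi=\limsup\pi_r$ and $u=(T-1)c\pi$. Then $(1-c)\pi\le c(1-\mathrm e^{-u})^2\le cu/2$, where the last step is Cauchy–Schwarz applied to $\int_0^u\mathrm e^{-v}dv$. So $\pi=0$ when $(T-1)c^2<2(1-c)$, and then $\zeta_r\to0$. This proves part 2 of Theorem 5.1 and the lower bounds in part 3.

For $T=2$, we obtain $c_2^*=1$. In this case $\pi_r=\zeta_r$. By (13), $\limsup\zeta_r$ is at most the largest root of $\zeta=1-\mathrm e^{-c\zeta}$, which tends to zero as $c\downarrow1$. This completes the proof of Theorem 4.2.

For the upper bound in part 3, the inequality $d!\le2^{\binom d2}$ gives

$$R(w)\le T\,H(\mathrm{Poisson}(c))\le T\big(c-c\log c+\tfrac12c^2\log2\big).$$

Therefore

$$h(c)\ge U(w)=cT\log T-2R(w)\ge cT\big[\log(Tc^2)-2-c\log2\big].$$

Since $h(c_T^*)=0$, we get $T(c_T^*)^2\le\mathrm e^2\,2^{c_T^*}$. As $c_T^*\le1$, this forces $c_T^*\to0$ and gives the stated bound.

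### D.2. The threshold of decoupled IPF

Fix $t$ and let $Y=X^{(t)}$. The IPF limit $\hat Y$ minimizes

$$F(Y')=\sum_{ij}Y'_{ij}\log(Y'_{ij}/\bar X_{ij})$$

over nonnegative matrices that are supported on $\bar X$ and have the marginals of $Y$ (Csiszár, 1975). We may assume $c\le1$, since every estimator fails for $c>1$.

Given $Y$, each row sends $\mathrm{Poisson}((T-1)c)$ *extra* trips, from the other time steps, to independent uniform columns. In the local limit, the $Y$-component of a uniform column is finite and has $c+c^3+\cdots$ rows on average. The mean number of extra trips it sends is therefore

$$\mu=(T-1)c^2/(1-c^2),$$

which is infinite at $c=1$. We have $\mu>1$ exactly when $Tc^2>1$.

*Success when $Tc^2<1$.* The matrix $\hat Y-Y$ has zero marginals and is nonnegative wherever $Y=0$. It therefore decomposes into cycles in which every step from a column to a row uses a cell of $Y$.

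Explore from the endpoints of a random trip, following all trips out of rows and only trips of $Y$ out of columns. After grouping by $Y$-components, the local limit is a branching process with mean $\mu<1$. With probability $1-o(1)$ the explored graph is a tree, so the trip lies on no such cycle. Thus

$$\mathbb E\|\hat Y-Y\|_1=2\,\mathbb E\sum_{ij}(Y_{ij}-\hat Y_{ij})_+=o(n).$$

*Failure when $Tc^2>1$.* We first find a long cycle by depth-first search. Call a $Y$-component *small* if it has at most $k$ vertices. Choose $k$ and $\delta>0$ so that, with high probability, the mean number of extra trips above still exceeds $1+3\delta$ when only small components are counted.

Maintain a path of small components, together with their unexamined extra trips. At each step, discard components with no unexamined trips from the end of the path. Then expose the destination of one trip from the last component, or choose a uniform column if the path is empty. If the column lies in a new small component, append that component and reveal how many extra trips it sends.

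For small $\varepsilon$, each of the first $\varepsilon n$ steps uses at most one trip. It adds a number of trips with conditional mean at least $1+2\delta$ and bounded variance. With high probability, the path then holds at least $\delta\varepsilon n$ unexamined trips.

The sum of the squared row degrees is $O(n)$ with high probability. By Cauchy–Schwarz, there is $\delta'>0$ such that any $\delta'n$ small components send fewer than $\delta\varepsilon n/2$ extra trips. So linearly many unexamined trips leave the path beyond its first $\delta'n$ components. With high probability, one of them lands in the first $\delta'n/2$ components.

We obtain a cycle through $l\ge\delta'n/2$ distinct components. Inside each component, join the entry column to the exit row by a path of $Y$-trips. The resulting cycle has at most $kl$ cells, of which $l$ have $Y_{ij}=0$. Let $D$ equal $+1$ on its row-to-column steps and $-1$ on its column-to-row steps. Then $Y+sD$ is feasible for $0\le s\le1$.

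With high probability all entries of $\bar X$ are at most two. For a small fixed $s$, it follows that

$$F(Y+sD)-F(Y)\le l\,s\log s+Ckl\,s\le-\delta''n$$

with $\delta''>0$. On the other hand, each summand of $F(\hat Y)-F(Y)$ is at least $-C|\hat Y_{ij}-Y_{ij}|^{1/2}$. Optimality of $\hat Y$ and Cauchy–Schwarz give

$$\delta''n\le C\sqrt{|E(G)|\,\|\hat Y-Y\|_1}.$$

Hence $\|\hat Y-Y\|_1=\Omega(n)$ with high probability. This completes the proof of Theorem 5.1. ∎

### D.3. Proof of Theorem 5.2

The idea is that $U$ never decreases under $\Gamma$, while the perfect signal is surrounded by a region where $U$ is strictly negative.

*Step 1: $U$ is a potential.* By symmetry of $S$ and (2),

$$U(\beta)\le S(\Gamma\beta,\beta)=S(\beta,\Gamma\beta)=U(\Gamma\beta).\tag{14}$$

If $\beta$ maximizes $U$, then so do $\Gamma\beta$ and $\Gamma^2\beta$. In that case

$$S(\beta,\Gamma\beta)=U(\Gamma\beta)=U(\Gamma^2\beta)=S(\Gamma^2\beta,\Gamma\beta).$$

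So $\beta$ and $\Gamma^2\beta$ both minimize the convex function $S(\cdot,\Gamma\beta)$, and $R$ is affine between them. Lemma A.1 gives

$$A(\Gamma^2\beta)=A(\beta)\quad\text{for every maximizer }\beta.\tag{15}$$

*Step 2: the effect of $\Gamma$ on $A$.* We claim that, for $c\le1$,

$$c\,\mathrm e^{-cT}A(\beta)\le A(\Gamma\beta)\le cA(\beta)+\sum_{r\ge2}\frac{(T^2A(\beta))^r}{r!}.\tag{16}$$

Condition on the receiving trip having time $s$, so that $A_{st}(\Gamma\beta)=\mathbb E\sqrt{y_t/y_s}$. With probability $c\,\mathrm e^{-cT}$, the node has exactly one other trip and its time is $t$. Then $y_t/y_s=x_s/x_t$, where $x$ is that trip's signal. This gives the lower bound.

For the upper bound, let the other trips have times $\sigma_k$ and signals $x^k$. Keep only the true assignment in the denominator of $y_t/y_s$, and use subadditivity of the square root:

$$\sqrt{y_t/y_s}\le\sum_\tau\ \prod_{k:\tau_k\ne\sigma_k}\sqrt{x^k_{\tau_k}/x^k_{\sigma_k}}.$$

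The sum is over assignments that gain one count at $s$ and lose one at $t$. Given the times, the factors are independent with means at most $A(\beta)$. An assignment with one change moves a trip from $t$ to $s$, and there are $c$ of these on average. There are at most $T^{2r}/r!$ assignments with $r$ changes on average. This proves (16).

*Step 3: the barrier.* Fix $c_1\in(c_T^*,1)$. By (16), there is $a_0>0$ such that $A(\Gamma\beta)\le\frac{1+c_1}2A(\beta)$ whenever $c\le c_1$ and $A(\beta)\le a_0$. By (15), no maximizer at such a $c$ has $A(\beta)\in(0,a_0]$.

Only the perfect signal has $A=0$, and it satisfies $U(\beta)\le S(\beta,\beta)=0$. So for $c\in(c_T^*,c_1]$, every maximizer has $A>a_0$. We now write $U_c$ to show the dependence on $c$. Letting $c\downarrow c_T^*$ and using compactness, we obtain a maximizer $\beta^*$ at $c_T^*$ with

$$U_{c_T^*}(\beta^*)=0,\qquad A(\beta^*)\ge a_0.$$

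Let $\gamma=\frac12c_T^*\mathrm e^{-T}$. The compact set $\mathcal K=\{\beta:\gamma a_0\le A(\beta)\le a_0\}$ contains no maximizer at $c_T^*$, so $\max_{\mathcal K}U_{c_T^*}<0$. By continuity, there is $c_0\in(c_T^*/2,c_T^*)$ such that

$$U_c(\beta^*)>\max_{\mathcal K}U_c\qquad\text{for all }c\in(c_0,c_T^*).$$

For these $c$, (14) shows that the iterates $\Gamma^r\beta^*$ never enter $\mathcal K$. By the lower bound in (16), they cannot jump over it. Hence $A(\Gamma^r\beta^*)>a_0$ for every $r$.

*Step 4: local estimators.* Give a local estimator, as extra information, the signal $\beta^*$ on every trip leaving its neighborhood. On the limiting tree, the posterior $z$ of the central trip combines two conditionally independent messages with law $\Gamma^r\beta^*$, for some $r$. Bhattacharyya coefficients multiply, so for some $s\ne t$,

$$a_0^2\le A_{st}(\Gamma^r\beta^*)^2=T\,\mathbb E\sqrt{z_sz_t}\le T\sqrt{\mathbb E[1-\max_uz_u]}.$$

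The time of a random trip is therefore misidentified with probability at least $a_0^4/T^2-o(1)$, whatever the radius. There are $cTn$ trips on average, so the theorem holds with $\eta=c_0a_0^4/T$. ∎

## References

- Adomaityte, U., Toshniwal, A., Sicuro, G., and Zdeborová, L. Planted matching problems on random hypergraphs. *Physical Review E*, 2022.
- Bagrow, J. P. and Lehmann, S. Recovering lost and absent information in temporal networks. arXiv:2107.10835, 2021.
- Barbier, J. and Macris, N. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 2019.
- Bresler, G., Guo, C., and Polyanskiy, Y. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*, 2024. arXiv:2502.08840.
- Chang, S., Koehler, F., Qu, Z., Leskovec, J., and Ugander, J. Inferring dynamic networks from marginals with iterative proportional fitting. *ICML*, 2024. arXiv:2402.18697.
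- Coja-Oghlan, A., Krzakala, F., Perkins, W., and Zdeborová, L. Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, 2018.
- Coja-Oghlan, A., Hahn-Klimroth, M., Loick, P., Müller, N., Panagiotou, K., and Pasch, M. Inference and mutual information on random factor graphs. arXiv:2007.07494, 2020.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- De Loera, J. and Onn, S. The complexity of three-way statistical tables. *SIAM Journal on Computing*, 2004.
- Irving, R. W. and Jerrum, M. R. Three-dimensional statistical data security problems. *SIAM Journal on Computing*, 1994.
- Kumar, S., Young, A. J., Macris, N., and Pfister, H. D. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Transactions on Information Theory*, 2014.
- Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
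- Petra, S. and Schnörr, C. Average case recovery analysis of tomographic compressive sensing. *Linear Algebra and its Applications*, 2014.
- *The random $k$-SAT threshold.* Preprint, arXiv:2612.21251, 2026.
- Richardson, T. and Urbanke, R. *Modern Coding Theory*. Cambridge University Press, 2008.
- van Lint, J. H. Notes on Egoritsjev's proof of the van der Waerden conjecture. *Linear Algebra and its Applications*, 1981.
- Villani, L. and Yang, D. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.
- Zhang, P., Krzakala, F., Mézard, M., and Zdeborová, L. Non-adaptive pooling strategies for detection of rare faulty items. arXiv:1302.0189, 2013.
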